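# Coherence under Every Hierarchy in Non-Monotonic S4F Standpoint Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-monotonic S4F standpoint logic, the existence of a minimal model depends both on the rules that standpoints follow and on how the standpoints sharpen one another. We ask whether the rules can be certified without knowing the hierarchy. Given finitely many rule sets, does every finite partial order of standpoints, each following one of these sets, have a minimal model? We settle this problem for propositional rule sets in which all atoms occur under the modality, a class that covers default theories and logic programs. It is NExpTime-complete over all partial orders, PSpace-complete over trees, and ExpSpace-complete over chains. For every fixed width bound of at least two it is undecidable, already for normal programs with choice rules. For default theories and for normal programs without choice rules, it is coNExpTime-complete under every fixed width bound.

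## 1 Introduction

Standpoint logic describes several points of view over a common vocabulary (Gómez Álvarez and Rudolph 2021). A standpoint $s$ may *sharpen* a standpoint $u$, written $s\preceq u$, and then has to accept whatever is unequivocal for $u$. Gorczyca and Strass (2025) combined this framework with the non-monotonic modal logic S4F. In their logic, each standpoint can draw conclusions from a default theory or logic program of its own. They showed that deciding whether a given theory has a minimal model is $\Sigma_2^P$-complete, just as it is without standpoints.

Such a theory fixes two things of rather different nature. One is the set of rules that a community follows, which we call its *doctrine*. The other is the hierarchy of communities. Doctrines tend to be written once and reused, whereas the hierarchy changes whenever a group forms or acquires another affiliation. A change of this kind can destroy all minimal models, as a variation on Gorczyca and Strass's medical scenario shows.

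**Example 1.** Two doctrines share the facts $\mathtt{OvuDis}$, $\mathtt{PCOS}\to\mathtt{Horm}$ and $\mathtt{FHA}\to\neg\mathtt{Horm}$. They differ in their default diagnosis:

$$D_1:\ \ \mathtt{OvuDis}:\mathtt{PCOS}\,/\,\mathtt{PCOS}\qquad\quad D_2:\ \ \mathtt{OvuDis}:\neg\mathtt{Preg},\mathtt{FHA}\,/\,\mathtt{FHA}.$$

Arrange any number of communities in a tree and give each one of these doctrines. There is always a minimal model. The topmost community of a branch makes its diagnosis, and this blocks the competing default everywhere below. Now let a clinic sharpen two unrelated top-level communities, one following $D_1$ and one following $D_2$. The clinic would inherit both $\mathtt{Horm}$ and $\neg\mathtt{Horm}$, so no minimal model exists.

We call a finite set of doctrines *coherent* over a class of hierarchies if every hierarchy in the class has a minimal model, however the doctrines are assigned to its standpoints. In this work we determine when coherence is decidable, and at what cost.

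Our hierarchies are finite partial orders. Our doctrines are finite propositional S4F theories in which every atom lies in the scope of the modality. Among them are the *default doctrines*, which correspond to default theories in the sense of Reiter (1980). Coherence is complete for the following classes.

| Hierarchies | Default doctrines | Arbitrary doctrines |
|---|---|---|
| trees | PSpace | PSpace |
| all | NExpTime | NExpTime |
| chains | coNExpTime | ExpSpace |
| width $\le w$, for fixed $w\ge2$ | coNExpTime | $\Pi^0_1$ (undecidable) |

The ExpSpace and $\Pi^0_1$ lower bounds use normal logic programs with choice rules. All other lower bounds use only normal programs.

Thus coherence is decidable over all hierarchies, yet undecidable over those of width two. The reason is that a sufficiently rich hierarchy confronts the choices of a standpoint with every possible continuation at once. This forces a uniform policy, which can be guessed. In a narrow hierarchy, the choices can be tailored to the one continuation that is present. With choice rules, the standpoints can then inspect the hierarchy itself and check whether it encodes a computation.

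**Related Work.** Other recent non-monotonic standpoint logics rest on preferential semantics (Leisegang, Meyer, and Rudolph 2026; Leisegang, Meyer, and Varzinczak 2026). Like Gorczyca and Strass, these authors reason about one given knowledge base. We know of no earlier study of coherence over unboundedly many standpoints.

The closest notion is *super-coherence*: a program must have an answer set whichever facts are added to it. Alviano, Faber, and Woltran (2014) proved this problem $\Pi^P_2$-complete for normal programs and $\Pi^P_3$-complete for disjunctive ones. Super-coherence of all programs is sufficient for our property. It is not necessary, because here the added facts are themselves chosen by other standpoints. Quantifying over all systems built from given components is familiar from parameterised verification (Apt and Kozen 1986).

We use several known ideas. Our description of minimal models combines a here-and-there reading of S4F (Truszczyński 2007) with splitting (Lifschitz and Turner 1994; Turner 1996). Over chains, coherence is the universality problem for a succinctly represented partially ordered automaton, and default doctrines give automata with deterministic self-loops. Krötzsch, Masopust, and Thomazo (2017) studied both kinds of automata in explicit form, where universality over unbounded alphabets is PSpace-complete in both cases. Guessing an error in an encoded computation goes back to Meyer and Stockmeyer (1972). Our width-two encoding is modelled on two processes exchanging messages through queues (Brand and Zafiropulo 1983).

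## 2 Background

We work over a finite set $\mathcal A$ of atoms. For a set $X$ of propositional formulas, $\mathrm{Mod}(X)\subseteq2^{\mathcal A}$ is the set of valuations satisfying $X$.

### 2.1 S4F Standpoint Logic

We recall the definitions of Gorczyca and Strass (2025). Let $\mathcal S$ be a set of standpoint names containing the universal standpoint $*$. Formulas are built from atoms using $\neg$, $\land$ and $\Box_s$ for $s\in\mathcal S$. A *theory* consists of formulas and sharpening statements $s\preceq u$.

A *structure* $\mathfrak F=(\Pi,\sigma,\tau,\gamma)$ has a set $\Pi$ of precisifications and a map $\gamma\colon\Pi\to2^{\mathcal A}$. It gives each standpoint $s$ a non-empty set $\sigma(s)\subseteq\Pi$ of *inner* precisifications and a set $\tau(s)\subseteq\Pi$ of *outer* ones. We require $\sigma(*)\cup\tau(*)=\Pi$ and $\sigma(s)\cap\tau(u)=\emptyset$ for all $s,u$.

Atoms are evaluated by $\gamma$, and Boolean connectives classically. The remaining clauses are as follows.

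- At $\pi\in\sigma(*)$, the formula $\Box_s\psi$ holds iff $\psi$ holds throughout $\sigma(s)$.
- At $\pi\in\tau(*)$, it holds iff $\psi$ holds throughout $\sigma(s)\cup\tau(s)$.
- The statement $s\preceq u$ holds iff $\sigma(s)\subseteq\sigma(u)$ and $\tau(s)\subseteq\tau(u)$.

A *model* of a theory $T$ satisfies all of $T$ at every precisification. Unfolding Gorczyca and Strass's preference ordering gives the following condition. A model $\mathfrak F$ of $T$ is *minimal* iff it has no outer precisifications and, for every model $\mathfrak F'=(\Pi',\sigma',\tau',\gamma')$ of $T$,

$$\gamma'(\sigma'(s))=\gamma(\sigma(s))\text{ for all }s\quad\text{implies}\quad\gamma'(\tau'(s))\subseteq\gamma(\sigma(s))\text{ for all }s.$$

### 2.2 Rules and Programs in S4F

We write $\mathbf K$ for the modality of unimodal S4F. A *modal default* (cf. Truszczyński 2007) is a formula of the grammar

$$\delta::=\mathbf K\varphi\mid\neg\delta\mid\delta\land\delta\mid\mathbf K\delta,$$

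where $\varphi$ is propositional. A *rule* is a modal default

$$\mathbf K\varphi_1\land\dots\land\mathbf K\varphi_m\land\mathbf K\neg\mathbf K\psi_1\land\dots\land\mathbf K\neg\mathbf K\psi_n\to\mathbf K\xi\tag{R}$$

with $m,n\ge0$ and propositional $\varphi_i,\psi_j,\xi$. Up to logical equivalence, rules are the S4F translations of facts and Reiter defaults (Schwarz and Truszczyński 1994).

If all $\varphi_i,\psi_j,\xi$ are atoms, we write (R) as $\xi\leftarrow\varphi_1,\dots,\varphi_m,{\sim}\psi_1,\dots,{\sim}\psi_n$. A *normal program* is a finite set of such rules. A *program* may also contain *choice rules* $\{p\}$, which stand for $\mathbf Kp\lor\mathbf K\neg\mathbf Kp$.

The *reduct* of a program by a set $Y$ of atoms is obtained in three steps:

1. Delete each rule containing some ${\sim}p$ with $p\in Y$.
2. Delete the negative literals of the remaining rules.
3. Replace $\{p\}$ by the fact $p$ if $p\in Y$, and delete it otherwise.

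The set $Y$ is an *answer set* if it is the least set closed under this reduct. Stratified normal programs have exactly one answer set (Gelfond and Lifschitz 1988).

A *constraint* $\leftarrow\mathit{body}$ abbreviates $\mathit{fail}\leftarrow\mathit{body},{\sim}\mathit{fail}$. The atom $\mathit{fail}$ is used for nothing else and can never be derived. We therefore only consider sets of atoms that omit it.

### 2.3 Complete Problems

Our lower bounds start from the following problems.

**Dependency-quantified formulas.** An instance is a CNF $\phi$ over $x_1,\dots,x_n,y_1,\dots,y_m$ together with sets $S_1,\dots,S_m\subseteq\{1,\dots,n\}$. It is *true* if there are functions $f_j\colon\{0,1\}^{S_j}\to\{0,1\}$ such that every assignment $\alpha$ to the $x_i$, extended by $y_j\mapsto f_j(\alpha|_{S_j})$, satisfies $\phi$. Truth is NExpTime-complete (Peterson, Reif, and Azhar 2001). It is PSpace-complete when $m=n$ and $S_j=\{1,\dots,j\}$ (Stockmeyer and Meyer 1973).

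**Succinct colouring.** Given a circuit for the edge relation of a graph on $\{0,1\}^n$, deciding 3-colourability is NExpTime-complete (Papadimitriou and Yannakakis 1986).

**Tiling.** A *domino system* consists of a finite set $\Delta$ of tiles, relations $\mathit{Hor},\mathit{Ver}\subseteq\Delta^2$, and tiles $t_{\rm in},t_{\rm fin}$. For $k,l\ge1$, a *$k\times l$ tiling* is a word $t_1\dots t_{kl}$ over $\Delta$ such that

- $t_1=t_{\rm in}$ and $t_{kl}=t_{\rm fin}$;
- $(t_i,t_{i+1})\in\mathit{Hor}$ whenever $k\nmid i$;
- $(t_i,t_{i+k})\in\mathit{Ver}$ whenever $i+k\le kl$.

Existence of a tiling is $\Sigma^0_1$-complete. For $n\ge1$ given in unary, existence of a $2^n\times l$ tiling for some $l$ is ExpSpace-complete. See van Emde Boas (1997); border conditions can be enforced by marks that propagate from the two corner tiles.

## 3 Coherence over Hierarchies

We first make the question precise.

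**Definition 2.** A *doctrine* is a finite set of modal defaults. It is a *default doctrine* if it consists of rules (R). A *repertoire* $\mathcal D$ is a finite non-empty set of doctrines.

A *hierarchy* over $\mathcal D$ is a finite partial order $(H,\preceq)$, possibly empty, with a labelling $\lambda\colon H\to\mathcal D$. Its theory, over the standpoint names $H\uplus\{*\}$, is

$$T_H:=\{s\preceq u\mid s\prec u\text{ in }H\}\ \cup\ \{\delta^s\mid s\in H,\ \delta\in\lambda(s)\},$$

where $\delta^s$ results from $\delta$ by replacing every $\mathbf K$ with $\Box_s$.

For a Reiter default $\delta$, the formula $\delta^s$ is the standpoint-annotated default of Gorczyca and Strass.

If $s\prec u$, we say that $u$ is *above* $s$, or an *ancestor* of $s$. A hierarchy is a *tree* if the ancestors of each node are linearly ordered, so that $*$ can be viewed as the root. Its *width* is the largest size of an antichain. *Chains* are the hierarchies of width at most one. We read them as words, from top to bottom.

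**Definition 3.** A repertoire $\mathcal D$ is *coherent* over a class of finite partial orders iff $T_H$ has a minimal model for every hierarchy $H$ over $\mathcal D$ whose order belongs to the class.

### 3.1 Characterising Minimal Models by Runs

Fix a repertoire. Let $B$ be the set of propositional formulas $\varphi$ such that $\mathbf K\varphi$ occurs in it. For a set $M$ of valuations, let $[M]$ be the set of members of $B$ that are true throughout $M$.

A *state* is a set $[M]$ with $M\neq\emptyset$. For $X\subseteq B$, put $\mathrm{cl}(X):=[\mathrm{Mod}(X)]$. This is a closure operator, and the states are exactly its satisfiable closed sets.

For states $Z\subseteq Y$, we evaluate modal defaults at the pair $(Z,Y)$. Boolean connectives are classical, and

$$\begin{aligned}(Z,Y)\models\mathbf K\varphi&\iff\varphi\in Z,\\ (Z,Y)\models\mathbf K\delta&\iff(Z,Y)\models\delta\text{ and }(Y,Y)\models\delta.\end{aligned}$$

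**Definition 4.** Let $D$ be a doctrine, $X\subseteq B$, and $Y$ a state. We write $X\to_DY$ iff

1. $X\subseteq Y$ and $(Y,Y)\models D$, and
2. no state $Z$ with $X\subseteq Z\subsetneq Y$ has $(Z,Y)\models D$.

A *run* of a hierarchy $H$ is a family $(Y_s)_{s\in H}$ of states such that, for all $s\in H$,

$$X_s\to_{\lambda(s)}Y_s,\qquad\text{where }X_s:=\bigcup_{u\succ s}Y_u.$$

We say that $s$ *inherits* $X_s$ and *knows* the members of $Y_s$. The relation $X\to_DY$ depends on $X$ only through $\mathrm{cl}(X)$. It is decidable in polynomial space by enumerating valuations and subsets of $B$.

**Lemma 5.** *Let $\mathfrak F$ be a structure and $s$ a standpoint. Put $Y=[\gamma(\sigma(s))]$ and $Z=[\gamma(\sigma(s)\cup\tau(s))]$. For every modal default $\delta$ occurring in the repertoire, $\mathfrak F$ is a model of $\delta^s$ iff $(Y,Y)\models\delta$ and $(Z,Y)\models\delta$.*

**Proof.** We show by induction that $\delta^s$ has the truth value of $(Y,Y)\models\delta$ at every inner precisification, and that of $(Z,Y)\models\delta$ at every outer one. The case $\mathbf K\varphi$ and the Boolean cases are immediate.

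Consider $\mathbf K\delta$. At an inner precisification, $\Box_s\delta^s$ quantifies over the non-empty set $\sigma(s)$, so it holds iff $(Y,Y)\models\delta$. At an outer precisification it also quantifies over $\tau(s)$. If $\tau(s)\ne\emptyset$, this adds the condition $(Z,Y)\models\delta$. If $\tau(s)=\emptyset$, then $Z=Y$ and the two conditions coincide.

The lemma follows, since $Z=Y$ also holds when there are no outer precisifications at all. □

**Theorem 6.** *The theory $T_H$ has a minimal model iff $H$ has a run.*

**Proof.** "if": Given a run, let $\Pi=\sigma(*)=2^{\mathcal A}$ and $\sigma(s)=\mathrm{Mod}(Y_s)$. Let $\gamma$ be the identity and let all outer sets be empty. This structure satisfies the sharpening statements because $Y_u\subseteq Y_s$ for $s\prec u$. It satisfies the rest of $T_H$ by Lemma 5.

Let $\mathfrak F'$ be a model with the same inner valuations for each standpoint, and put $Z_s=[\gamma'(\sigma'(s)\cup\tau'(s))]$. Then $Z_s\subseteq Y_s$, and $Z_u\subseteq Z_s$ for $s\prec u$.

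We show $Z_s=Y_s$ from the top down. If this holds for all ancestors of $s$, then $X_s\subseteq Z_s$. Lemma 5 gives $(Z_s,Y_s)\models\lambda(s)$, so $Z_s=Y_s$ by Definition 4. Hence $\gamma'(\tau'(s))\subseteq\mathrm{Mod}(Y_s)$. The corresponding inclusion for $*$ is trivial, so our model is minimal.

"only if": Given a minimal model $\mathfrak F$, put $Y_s=[\gamma(\sigma(s))]$. Condition 1 of Definition 4 follows from the sharpening statements and Lemma 5.

Suppose a state $Z$ violates condition 2 at $s$. Create a fresh precisification for each valuation in $\mathrm{Mod}(Z)$. Add all of them to $\tau(*)$ and to $\tau(u)$ for every $u\succeq s$. All sharpening statements remain true.

The pair that Lemma 5 associates with $s$ is now $(Z,Y_s)$. Every other node $u$ keeps the pair $(Y_u,Y_u)$. For $u\succ s$ this is because $Y_u\subseteq X_s\subseteq Z$. Thus the enlarged structure is a model of $T_H$.

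Since $Z$ is closed and $Z\subsetneq Y_s$, some valuation in $\mathrm{Mod}(Z)$ falsifies a member of $Y_s$. It therefore lies outside $\gamma(\sigma(s))$, which contradicts minimality. □

For programs and default doctrines, the steps of a run have additional properties.

**Lemma 7.**

1. *In a repertoire of programs, $X\to_PY$ iff $Y$ is an answer set of $P$ together with the facts $X$.*
2. *If $D$ is a default doctrine and $X\to_D\mathrm{cl}(X)$, then $X\to_DY$ implies $Y=\mathrm{cl}(X)$.*

**Proof.** We have $(Z,Y)\models\mathbf K\neg\mathbf K\psi$ iff $\psi\notin Y$. So $(Z,Y)$ satisfies (R) iff $\xi\in Z$ whenever all $\varphi_i$ are in $Z$ and no $\psi_j$ is in $Y$. It satisfies $\{p\}$ iff $p\in Z$ or $p\notin Y$.

1. Here $B$ consists of atoms, so all its subsets are states. By the above, $(Z,Y)\models P$ iff $Z$ is closed under the reduct of $P$ by $Y$. The claim follows from Definition 4.
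2. Put $Z=\mathrm{cl}(X)$, so that $Z\subseteq Y$. A rule body that holds at $(Z,Y)$ also holds at $(Z,Z)$. Hence $(Z,Z)\models D$ implies $(Z,Y)\models D$, and Definition 4 gives $Z=Y$. □

Example 1 separated trees from arbitrary hierarchies. The next example separates chains from trees.

**Example 8.** Let $P=\{p\leftarrow{\sim}q;\ q\leftarrow{\sim}p\}$. For $a\in\{p,q\}$, let $P_a=P\cup\{\mathit{ok}\leftarrow a;\ \leftarrow{\sim}\mathit{ok}\}$. Every chain over $\{P,P_p,P_q\}$ has a run. The top node picks the atom required by the first label other than $P$, if there is one, and from that label onwards $\mathit{ok}$ is inherited. However, a top node labelled $P$ with two children labelled $P_p$ and $P_q$ has no run.

### 3.2 Invariants

Over trees and over all hierarchies, coherence has a finite certificate.

**Definition 9.** A set $G$ of states is *safe* if for all $X\in G$ and $D\in\mathcal D$ there is a $Y\in G$ with $X\to_DY$. An *invariant* is a safe set containing $\mathrm{cl}(\emptyset)$. It is *join-closed* if $X,X'\in G$ implies $\mathrm{cl}(X\cup X')\in G$.

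**Theorem 10.** *A repertoire is coherent over trees iff it has an invariant. It is coherent over all hierarchies iff it has a join-closed invariant.*

**Proof.** "if": We construct a run with all states in $G$, from the top down. In a tree, $\mathrm{cl}(X_s)$ is either $\mathrm{cl}(\emptyset)$ or the state of the parent of $s$. In the general case, $\mathrm{cl}(X_s)\in G$ by join-closure. In both cases safety provides $Y_s\in G$.

"only if": We treat both cases together. In the general case, call a set $U$ of nodes *admissible* if it is upward closed. In the tree case, call it admissible if it is empty or has the form $\{u\mid u\succeq s\}$.

Let $H_0$ be empty. To obtain $H_{k+1}$ from $H_k$, add one node for each $D\in\mathcal D$ and each admissible $U\subseteq H_k$. This node has label $D$, and its ancestors are exactly $U$. Admissible sets remain admissible, and in the tree case every $H_k$ is a tree.

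Put $N=2^{|B|}$ and take a run of $H_N$. For $k\le N$ define

$$G_k:=\Big\{\mathrm{cl}\Big(\bigcup_{u\in U}Y_u\Big)\ \Big|\ U\subseteq H_k\text{ admissible}\Big\}.$$

We have $\{\mathrm{cl}(\emptyset)\}=G_0\subseteq\dots\subseteq G_N\subseteq2^B$. Hence $G_k=G_{k+1}$ for some $k<N$.

Let $X\in G_k$ arise from $U$, let $D\in\mathcal D$, and let $s\in H_{k+1}$ be the node added for $(D,U)$. Then $X\to_DY_s$. In particular $X$ is satisfiable, so it is a state. The admissible set $\{u\mid u\succeq s\}$ shows that $Y_s\in G_{k+1}=G_k$. Thus $G_k$ is an invariant.

In the general case, unions of admissible sets are admissible, so $G_k$ is also join-closed. □

## 4 Coherence: Complexity Analysis

The input of each problem below is a repertoire. By Theorem 6, we may argue about runs throughout.

### 4.1 Trees and Arbitrary Hierarchies

One reduction yields both lower bounds. The hierarchy determines which universal variables are visible to the standpoint that sets an existential variable.

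**Theorem 11.** *Coherence is PSpace-complete over trees and NExpTime-complete over all hierarchies. Both lower bounds hold for normal programs.*

**Proof.** *Membership.* For all hierarchies, guess $G\subseteq2^B$ and check in exponential time that it is a join-closed invariant.

For trees, let $G^*$ be the union of all safe sets, which is itself safe. We must decide whether $\mathrm{cl}(\emptyset)\in G^*$. A state $X$ belongs to $G^*$ iff, for every $D\in\mathcal D$,

$$X\to_DX\qquad\text{or}\qquad X\to_DY\text{ for some }Y\in G^*\text{ with }Y\supsetneq X.$$

Indeed, this condition says exactly that $G^*\cup\{X\}$ is safe. It gives a recursion of depth at most $|B|+1$, which runs in polynomial space.

*Hardness.* Take a dependency-quantified formula. For each variable $z$, the atoms $z^0,z^1$ represent its two values. The repertoire consists of the following programs, for $i\le n$, $b\in\{0,1\}$ and $j\le m$:

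$$\begin{aligned}
U_{i,b}&=\{x_i^b;\ \ e_i\},\\
V_j&=\{y_j^0\leftarrow(e_i)_{i\in S_j},{\sim}y_j^1;\ \ \ y_j^1\leftarrow(e_i)_{i\in S_j},{\sim}y_j^0\},\\
J&=\{\mathit{clash}\leftarrow x_i^0,x_i^1\mid i\le n\}\ \cup\ \{\leftarrow\overline C,{\sim}\mathit{clash}\mid C\text{ a clause of }\phi\}.
\end{aligned}$$

Here $\overline C$ lists $z^0$ for each positive literal $z$ of $C$, and $z^1$ for each negative literal $\neg z$.

Suppose the formula is true, with functions $f_j$. A set $X$ of atoms *clashes* if it contains both $x_i^0$ and $x_i^1$ for some $i$. Otherwise it determines a partial assignment to the $x_i$. Let $G$ consist of all clashing sets and all non-clashing sets $X$ such that

- $e_i\in X$ only if $X$ assigns $x_i$, and
- $y_j^b\in X$ only if $X$ assigns all $x_i$ with $i\in S_j$ and $f_j$ maps these values to $b$.

The family $G$ contains $\emptyset$ and is closed under union. We check that it is safe. From a clashing set, each program has a step, and the result clashes again. Now let $X\in G$ be non-clashing.

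- The program $U_{i,b}$ leads to $X\cup\{x_i^b,e_i\}\in G$.
- The program $V_j$ leads to $X$ if some $e_i$ with $i\in S_j$ is missing. Otherwise $f_j$ determines a value $b$. Since $y_j^{1-b}\notin X$, there is a step to $X\cup\{y_j^b\}\in G$.
- The program $J$ leads to $X$. The values recorded in $X$ extend to a model of $\phi$, so no constraint applies.

By Theorem 10, the repertoire is coherent over all hierarchies, and hence over trees.

Conversely, suppose it is coherent over all hierarchies. Consider the hierarchy with

- a top node $u_{i,b}$ labelled $U_{i,b}$ for all $i,b$;
- a node $v_{j,\beta}$ labelled $V_j$ for each $j$ and $\beta\in\{0,1\}^{S_j}$, below the nodes $u_{i,\beta(i)}$ with $i\in S_j$;
- a node labelled $J$ for each $\alpha\in\{0,1\}^n$, below all nodes $u_{i,\alpha(i)}$ and $v_{j,\alpha|_{S_j}}$.

In a run, $v_{j,\beta}$ knows exactly one atom $y_j^b$. Put $f_j(\beta)=b$. The $J$-node for $\alpha$ inherits the values $\alpha(i)$ and $f_j(\alpha|_{S_j})$, without a clash. Its constraints ensure that these values satisfy $\phi$. So the formula is true.

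Finally, let $m=n$ and $S_j=\{1,\dots,j\}$, and assume only coherence over trees. Use the tree of non-empty prefixes of the words $U_{1,b_1}V_1\cdots U_{n,b_n}V_nJ$. Each prefix is labelled by its last symbol and lies below its own proper prefixes. There is one $V_j$-node for each $(b_1,\dots,b_j)$. A run again defines functions $f_j$, and the leaves verify them. □

### 4.2 Bounded Width: Default Doctrines

Under a width bound, coherence can express that every hierarchy has a run with a prescribed outcome.

Let $\Sigma$ be a finite alphabet. Let $(P_a)_{a\in\Sigma}$ be super-coherent programs over a set $Q$ of atoms, so each has an answer set whichever facts are added. Let $\omega$ be a Boolean circuit with inputs $Q$. We call these data a *test*.

A *$\Sigma$-hierarchy* is labelled with letters, and its runs are defined by reading $a$ as $P_a$. It *passes* the test if it has a run such that $\bigcup_sY_s$, read as a valuation, satisfies $\omega$.

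**Lemma 12.** *Fix $w\ge1$. From a test one can compute in polynomial time a repertoire of programs that is coherent over width at most $w$ iff every $\Sigma$-hierarchy of width at most $w$ passes the test. If all $P_a$ are normal, so are the resulting programs.*

**Proof.** Make $w$ disjoint copies $Q^k,P_a^k,\omega^k$ of the test. The repertoire contains the programs $P_a^1\cup\dots\cup P_a^w$ for $a\in\Sigma$, and one further program $J$.

The program $J$ evaluates $\omega^1\lor\dots\lor\omega^w$ by stratified rules. Their heads are fresh atoms, one for each gate, and the atom of the output gate is $\mathit{ok}$. In addition, $J$ contains the constraint $\leftarrow{\sim}\mathit{ok}$. We call nodes labelled $J$ *judges*.

"only if": Place a judge below all nodes of a given $\Sigma$-hierarchy. The width stays at most $w$, so there is a run. The judge inherits no fresh atoms, so some $\omega^k$ holds on the set it inherits. Restricting the other states to $Q^k$ gives a run that passes the test.

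"if": Take a hierarchy of width at most $w$ over the repertoire. Its topmost judges $j_1,\dots,j_r$ form an antichain, so $r\le w$. For $k\le r$, the ancestors of $j_k$ form an upward closed $\Sigma$-hierarchy $H_k$ of width at most $w$. For $k>r$, put $H_k=\emptyset$.

We define the $Q^k$-parts of the states separately for each $k$. On $H_k$, use a passing run. Extend it to the other nodes from the top down. A judge keeps the $Q^k$-atoms it inherits, and any other node takes an arbitrary step, which exists by super-coherence.

It remains to add the fresh atoms. Ordinary nodes keep those they inherit, and judges add those derived by their stratified rules. The judge $j_k$ inherits no fresh atoms and finds $\omega^k$ true, so it derives $\mathit{ok}$. Every other judge lies below some $j_k$ and inherits $\mathit{ok}$. Thus no constraint is violated, and we have a run. □

For default doctrines, a node that need not add anything to its inheritance cannot do so, by Lemma 7. This leads to small counterexamples.

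**Lemma 13.** *Let $\mathcal D$ consist of default doctrines, let $b=|B|$, and let $H$ be a hierarchy over $\mathcal D$ of width at most $w$.*

1. *For fixed $w$, existence of a run of $H$ is decidable in time polynomial in $|H|$ and exponential in the size of $\mathcal D$.*
2. *If $H$ has no run, then some induced subhierarchy with at most $(wb+1)2^{wb^2}$ nodes has no run.*

**Proof.** List the nodes as $s_1,\dots,s_N$, with ancestors first. A *partial run* is a run of an initial segment of this list. A partial run on $s_1,\dots,s_{i-1}$ determines $X_{s_i}$. Call $s_i$ *idle* for this partial run if $X_{s_i}\to_{\lambda(s_i)}\mathrm{cl}(X_{s_i})$, and *critical* otherwise.

At an idle node there is exactly one continuation, by Lemma 7. At a critical node $s$, every continuation has some $\varphi\in Y_s\setminus X_s$. In a fixed partial run, the nodes $s$ with $\varphi\in Y_s\setminus X_s$ form an antichain for each $\varphi\in B$. Hence a partial run passes through at most $wb$ critical nodes.

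The search tree of partial runs therefore branches at most $wb$ times on each path, with at most $2^b$ alternatives each time. It has at most $2^{wb^2}$ leaves. Exploring it proves item 1.

For item 2, let $H'$ consist of the nodes that are critical for some partial run. Each maximal partial run contributes at most $wb$ nodes that it passes and one at which it stops. Thus $H'$ has the stated size.

Suppose $H'$ has a run $(Y'_u)$. For $s\in H$ put

$$Y_s:=\mathrm{cl}\Big(\bigcup\{Y'_u\mid u\in H',\ u\succeq s\}\Big).$$

Then $\mathrm{cl}(X_s)=\mathrm{cl}\big(\bigcup\{Y'_u\mid u\in H',\ u\succ s\}\big)$. We show by induction on $i$ that $Y_{s_1},\dots,Y_{s_i}$ is a partial run.

If $s_i\in H'$, then $Y_{s_i}=Y'_{s_i}$, and the required step is the one taken in $H'$. If $s_i\notin H'$, then $s_i$ is idle for the partial run constructed so far. Since $Y_{s_i}=\mathrm{cl}(X_{s_i})$, the step is again valid. So $H$ has a run, a contradiction. □

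**Theorem 14.** *For every fixed $w\ge1$, coherence of repertoires of default doctrines over width at most $w$ is coNExpTime-complete. The lower bound holds for normal programs.*

**Proof.** *Membership.* To refute coherence, guess a hierarchy within the size bound of Lemma 13. Check its width, and use item 1 of that lemma to check that it has no run.

*Hardness.* Take a graph on $\{0,1\}^n$, given by a circuit. We construct a test over $\Sigma=\{\ell_1,\dots,\ell_n,1,2,3\}$, where $1,2,3$ are the colours.

A *reader* chooses a vertex and looks up its colour in the hierarchy. For every letter, its program contains the fact $r_0$ and, for $1\le i\le n$, the rules

$$x_i^0\leftarrow{\sim}x_i^1,\qquad x_i^1\leftarrow{\sim}x_i^0,\qquad r_i\leftarrow r_{i-1},x_i^0.$$

The program for $\ell_i$ additionally contains $r_i\leftarrow r_{i-1}$. The program for a colour $c$ additionally contains

$$\mathit{col}_c\leftarrow r_n,{\sim}\mathit{col}_{c'},{\sim}\mathit{col}_{c''},$$

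where $c',c''$ are the other two colours. The rules for the $x_i^b$ have an answer set under any added facts, and the remaining rules are stratified on top of them. So these programs are super-coherent.

The test uses two readers with disjoint atoms. The vertex of a reader is read off its atoms $x_i^1$. The circuit $\omega$ accepts iff

- some reader has no colour atom, or
- the two vertices are adjacent and the readers have a colour in common.

*Claim 1. If the graph is not 3-colourable, every $\Sigma$-hierarchy passes.*

The empty hierarchy passes because no colour atom is derived. In a non-empty hierarchy, for each vertex $\alpha$ there is a run of one reader in which all nodes choose $\alpha$. Let $F(\alpha)$ be the set of colours derived anywhere in this run.

If some $F(\alpha)$ is empty, give $\alpha$ to both readers. Otherwise $\alpha\mapsto\min F(\alpha)$ is not a proper colouring. Give the readers the two ends of an edge on which it fails. In either case $\omega$ accepts. △

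*Claim 2. If the graph has a proper 3-colouring $F$, some chain does not pass.*

For bit strings of length at most $n$, define words by

$$W_\alpha=F(\alpha)\ \text{ if }|\alpha|=n,\qquad W_\beta=W_{\beta0}\,\ell_{|\beta|+1}\,W_{\beta1}\ \text{ if }|\beta|<n.$$

Consider any run of a reader on the chain $W_\varepsilon$. The top node chooses a vertex $\alpha=\alpha_1\dots\alpha_n$, and all later nodes keep this choice.

We show by induction on $i$ where $r_i$ first appears. If $\alpha_1=\dots=\alpha_i=0$, it appears at the top node. Otherwise it appears immediately before the factor $W_{\alpha_1\dots\alpha_i}$, at a letter $\ell_j$ with $j\le i$.

This holds for $i=0$. If $\alpha_{i+1}=0$, then $r_{i+1}$ appears together with $r_i$, and the factor for $i+1$ starts where the factor for $i$ starts. If $\alpha_{i+1}=1$, then $r_{i+1}$ appears at the first $\ell_{i+1}$-node that knows $r_i$. This is the middle letter of $W_{\alpha_1\dots\alpha_i}$, as required.

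Consequently, the first colour node that knows $r_n$ is $W_\alpha$. It derives $\mathit{col}_{F(\alpha)}$, which blocks the other colours from then on. So each reader obtains exactly the colour of its vertex, and $\omega$ rejects. △

By Lemma 12, we obtain a repertoire of normal programs that is coherent over width at most $w$ iff the graph is not 3-colourable. □

### 4.3 Bounded Width: Arbitrary Doctrines

A choice rule lets a node either adopt an atom or leave the decision to the nodes below it. This allows a run to mark arbitrary nodes. We use such marks to evaluate certain first-order sentences on the hierarchy.

**Definition 15.** A *probe* over variables $x_1,\dots,x_n$ is a formula

$$\exists z\,(\lambda(z)=a\land L_1\land\dots\land L_r),$$

where $a\in\Sigma$, $r\ge0$, and each $L_j$ has the form $z=x_i$, $z\prec x_i$ or $z\not\preceq x_i$. A *pattern* is a sentence $\exists x_1\dots\exists x_n\,\beta$, where $\beta$ is a Boolean combination of probes.

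A set $C$ of nodes is *convex* if $x\preceq y\preceq z$ and $x,z\in C$ imply $y\in C$. A $\Sigma$-hierarchy is *tidy* if it is non-empty and has no convex set of two or more nodes that all carry the same letter.

**Lemma 16.** *Fix $w\ge1$. From an alphabet $\Sigma$ and a pattern $\vartheta$ one can compute in polynomial time a repertoire of programs that is coherent over width at most $w$ iff every tidy $\Sigma$-hierarchy of width at most $w$ satisfies $\vartheta$.*

**Proof.** Let $\vartheta=\exists x_1\dots\exists x_n\,\beta$. By Lemma 12, it suffices to construct a test that a hierarchy passes iff it is not tidy or satisfies $\vartheta$.

For $0\le i\le n$, the program $P_a$ contains

$$\{p_i\},\qquad\{q_i\},\qquad d_i\leftarrow p_i,{\sim}q_i,\qquad m_{i,a}\leftarrow p_i,{\sim}q_i.$$

It also contains the fact $e$ and the rules

$$\{g\},\qquad g^+\leftarrow p_0,{\sim}q_0,g,\qquad g^-\leftarrow p_0,{\sim}q_0,{\sim}g.$$

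Finally, for each probe $\rho$ of $\beta$ with letter $a$, it contains a rule with head $h_\rho$. The body translates the conjuncts $L_j$ as follows:

$$(z=x_i)\ \mapsto\ p_i,{\sim}q_i\qquad\quad(z\prec x_i)\ \mapsto\ d_i,q_i\qquad\quad(z\not\preceq x_i)\ \mapsto\ {\sim}d_i.$$

Each $P_a$ consists of choice rules with a stratified program on top, so it is super-coherent. Let $\mu_i$ state that exactly one of the atoms $m_{i,a}$, for $a\in\Sigma$, is true. Put

$$\omega:=\neg e\ \lor\ (\mu_0\land g^+\land g^-)\ \lor\ (\mu_1\land\dots\land\mu_n\land\beta'),$$

where $\beta'$ results from $\beta$ by replacing each probe $\rho$ with $h_\rho$.

In a run, each of the atoms $p_i,q_i,g$ is known on a downward closed set of nodes. Conversely, any choice of downward closed sets for these atoms determines a run.

Let $C_i$ be the set of nodes that know $p_i$ but not $q_i$. This set is convex. Every convex set $C$ can be obtained as $C_i$. To see this, let $p_i$ be known on the downward closure ${\downarrow}C$, and let $q_i$ be known on ${\downarrow}C\setminus C$, which is downward closed by convexity.

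The atom $d_i$ is known exactly on ${\downarrow}C_i$. The formula $\mu_i$ holds on the union of all states iff $C_i$ is non-empty and all its nodes carry the same letter. We now distinguish three cases.

*The hierarchy is empty.* It passes by the disjunct $\neg e$.

*The hierarchy is non-empty and not tidy.* Choose $C_0$ to be a convex set of at least two nodes with the same letter. Let $y$ be minimal in $C_0$, and let $g$ be known exactly on ${\downarrow}\{y\}$. Then $y$ derives $g^+$, and every other node of $C_0$ derives $g^-$. So the second disjunct holds.

*The hierarchy is tidy.* Now $\mu_i$ holds iff $C_i$ is a singleton. Hence the first two disjuncts are false in every run. Suppose $C_i=\{x_i\}$ for $1\le i\le n$. Then, for any node $z$:

- $z$ knows $p_i$ but not $q_i$ iff $z=x_i$;
- $z$ does not know $d_i$ iff $z\not\preceq x_i$;
- $z$ knows $d_i$ and $q_i$ iff $z\prec x_i$, because nodes strictly below $x_i$ know $p_i$ and lie outside $C_i$.

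So $h_\rho$ is known somewhere iff $\rho$ is true of $x_1,\dots,x_n$. All choices of singletons are possible. Thus the third disjunct can be made true iff the hierarchy satisfies $\vartheta$. □

We record what Boolean combinations of probes can express. The statements $\lambda(x)=a$, $x=y$ and $x\prec y$ are disjunctions of probes. Now let $S\subseteq\Sigma$, and suppose that the *$S$-nodes*, those with a letter in $S$, form a chain. For an $S$-node $y$ and any node $x$:

- $y$ is the first $S$-node iff no $S$-node $z$ has $z\not\preceq y$;
- $y$ is the last $S$-node iff no $S$-node $z$ has $z\prec y$;
- $y$ is the first $S$-node strictly below $x$ iff $y\prec x$ and no $S$-node $z$ has $z\prec x$ and $z\not\preceq y$.

Each right-hand side uses $O(|\Sigma|)$ probes. The last item expresses in particular that two $S$-nodes are consecutive. When the whole hierarchy is a chain, a single probe states that a given letter occurs strictly between two given nodes.

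**Theorem 17.** *Coherence over chains is ExpSpace-complete. The lower bound holds for normal programs with choice rules.*

**Proof.** *Membership.* Guess a chain one label at a time, storing the set of states that runs can have at its last node. The chain has no run iff this set becomes empty. The procedure uses exponential space, so membership follows from Savitch's theorem.

*Hardness.* Take a domino system and $n\ge1$. Let

$$\Sigma=\Delta\ \uplus\ (\{1,\dots,n\}\times\{0,1\})\ \uplus\ \{\#\}.$$

A *cell* is a word $(1,b_1)\dots(n,b_n)\,t$. Its *address* is the binary number $b_1\dots b_n$, and its tile is $t$. The *code* of a $2^n\times l$ tiling lists the tiles as cells, with their column numbers $0,\dots,2^n-1$ as addresses, and places $\#$ after each row.

A non-empty word is a code iff it satisfies the following conditions.

1. It is a concatenation of cells and letters $\#$ that starts with a cell, ends with $\#$, and does not contain $\#\#$.
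2. The first cell, and every cell directly after $\#$, has address $0$. A cell is directly followed by $\#$ iff its address is $2^n-1$.
3. Adjacent cells have consecutive addresses, and their tiles are related by $\mathit{Hor}$. The first tile is $t_{\rm in}$ and the last is $t_{\rm fin}$.
4. If two cells have the same address and exactly one $\#$ between them, their tiles are related by $\mathit{Ver}$.

A violation of condition 1 is visible in the first letter, the last letter, or two adjacent letters. Given condition 1, a violation of 2 or 3 is visible in at most $2n+2$ consecutive positions, using the tests for being first or last. A violation of 4 is witnessed by the positions of two cells and of a $\#$ between them. Two negated probes then exclude any further $\#$ between the cells.

Equality and succession of $n$-bit addresses have Boolean formulas of polynomial size. Hence there is a pattern of polynomial size, with $2n+3$ variables, that holds in a non-empty word iff the word is not a code.

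Codes are tidy, since adjacent letters in them differ. Lemma 16 with $w=1$ therefore yields a repertoire that is coherent over chains iff there is no $2^n\times l$ tiling for any $l$. □

With a second chain, the order itself can link vertically adjacent tiles. Addresses are then unnecessary, and the rows can be arbitrarily long.

**Theorem 18.** *For every fixed $w\ge2$, coherence over width at most $w$ is $\Pi^0_1$-complete, and hence undecidable. The lower bound holds for normal programs with choice rules.*

**Proof.** *Membership.* We can enumerate the hierarchies of width at most $w$ and decide for each whether it has a run.

*Hardness.* Take a domino system and let

$$\Sigma=\{\mathsf A,\mathsf B\}\times\Delta\times\{0,1\}\times\{0,1\}.$$

The components of a letter are its *track*, *tile*, *flag* and *parity*. A node is *flagged* if its flag is $1$. Flags will mark the ends of rows. The parity serves only to ensure tidiness.

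Call a $\Sigma$-hierarchy a *ladder* if it satisfies conditions (L1)–(L4) below.

**(L1)** The nodes on track $\mathsf A$ form a non-empty chain $a_1\succ\dots\succ a_N$. Those on track $\mathsf B$ form a non-empty chain $b_1\succ\dots\succ b_M$.

Given (L1), say that $x$ *points to* $y$ if $y$ is the first node of the other track that lies strictly below $x$.

**(L2)** The node $a_1$ points to $b_1$. Whenever $a_i$ points to $b_j$, the two nodes have the same tile and flag. If moreover $i<N$, then $j<M$ and $a_{i+1}$ points to $b_{j+1}$.

**(L3)** If $a_k$ is the first flagged node on track $\mathsf A$ and $k<N$, then $b_1$ points to $a_{k+1}$. Whenever $b_j$ points to $a_i$, the two nodes have the same flag, and the tile of $b_j$ is related by $\mathit{Ver}$ to that of $a_i$. If moreover $i<N$, then $j<M$ and $b_{j+1}$ points to $a_{i+1}$.

**(L4)** The node $a_1$ has tile $t_{\rm in}$. The node $a_N$ is flagged and has tile $t_{\rm fin}$. If $i<N$ and $a_i$ is not flagged, the tiles of $a_i$ and $a_{i+1}$ are related by $\mathit{Hor}$.

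*Claim 3. One can compute a pattern $\vartheta$ that holds in a non-empty $\Sigma$-hierarchy iff it is not a ladder.*

Condition (L1) fails iff a track is empty or contains two incomparable nodes. A pattern expresses this.

Given (L1), the observations after Lemma 16 express "first", "last", "consecutive", "first flagged" and "points to" by Boolean combinations of probes. Each violation of (L2)–(L4) is witnessed by at most four nodes, described by these relations and their letters.

Let $\vartheta$ be the disjunction of all these possibilities, under a common existential prefix. If (L1) fails, then $\vartheta$ is true. If (L1) holds, all other disjuncts have their intended meaning. △

*Claim 4. If there is a ladder, there is a tiling.*

By (L2) and induction, $a_i$ points to $b_i$ for all $i\le N$. So these two nodes agree in tile and flag.

By (L4), there is a first flagged node $a_k$. By (L3) and induction, $b_j$ points to $a_{j+k}$ for all $j\le N-k$. Hence $a_j$ and $a_{j+k}$ have the same flag, and their tiles are related by $\mathit{Ver}$.

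It follows that $a_i$ is flagged iff $k\mid i$. Since $a_N$ is flagged, $N=kl$ for some $l$. Together with (L4), this shows that the tiles of $a_1,\dots,a_N$ form a $k\times l$ tiling. △

*Claim 5. If there is a tiling, there is a tidy ladder of width at most two.*

Let $t_1\dots t_N$ be a $k\times l$ tiling. For $1\le i\le N$, create a node $a_i$ on track $\mathsf A$ and a node $b_i$ on track $\mathsf B$. Give both the tile $t_i$ and the parity $i\bmod2$, and flag them iff $k\mid i$. Order the nodes by

$$\begin{aligned}a_i\succ a_j&\iff i<j,&\qquad a_i\succ b_j&\iff i\le j,\\ b_i\succ b_j&\iff i<j,&\qquad b_i\succ a_j&\iff i+k\le j.\end{aligned}$$

This relation is irreflexive. It is also transitive. Composing with a step inside a track preserves each of the four inequalities. Two consecutive changes of track return to the original track and increase the index by at least $k\ge1$.

The order is a union of two chains, so its width is at most two. Each $a_i$ points to $b_i$. Each $b_j$ points to $a_{j+k}$ if $j+k\le N$, and to no node otherwise. Conditions (L1)–(L4) follow.

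Two distinct nodes with the same letter lie on the same track, with a node of the opposite parity strictly between them. So the ladder is tidy. △

Apply Lemma 16 to $\vartheta$. By Claim 3, the resulting repertoire is coherent over width at most $w$ iff there is no tidy ladder of width at most $w$. By Claims 4 and 5, this holds iff there is no tiling. □

Combining Theorems 11 and 18 gives the following.

**Corollary 19.** *It is decidable whether a repertoire admits a hierarchy without a minimal model. However, no algorithm computes the least width of such a hierarchy whenever one exists.*

**Proof.** The first statement follows from Theorem 11. Together with it, an algorithm for the least width would decide coherence over width at most two, contradicting Theorem 18. □

## 5 Discussion

We asked whether rule sets for S4F standpoint logic can be certified independently of the hierarchy in which they are used. For our doctrines, this is possible over trees and over arbitrary finite partial orders, and an invariant serves as the certificate. The invariant also tells a new standpoint at the bottom of the hierarchy what to conclude, so that no existing standpoint has to revise its choice.

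Under a width bound, the answer depends on the rule language. Choice rules are usually regarded as an abbreviation, since $\{p\}$ can be replaced by $p\leftarrow{\sim}p'$ and $p'\leftarrow{\sim}p$ with a fresh atom $p'$. In a hierarchy this replacement fails, because $p'$ is inherited and forbids every sharper standpoint to adopt $p$. Theorems 14 and 18 show that the failure cannot be repaired. No computable translation from repertoires with choice rules to repertoires of default doctrines preserves and reflects coherence over width two.

Two cases remain open. Our upper bounds rely on every atom occurring under $\mathbf K$, and we have not determined the complexity over trees, chains or all hierarchies for unrestricted S4F theories. Also, the S4F translations of argumentation frameworks used by Gorczyca and Strass are default doctrines, so our upper bounds apply to them. Our reductions do not give matching lower bounds for that fragment.
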